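# The Limits of Stable Approximate Inference: A Square-Root Law in the Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly convex free energy makes variational inference stable in the 2-norm, however large the graph $G$. We ask how stable inference can be in other norms if the pseudomarginals may be altered by a small root-mean-squared error, $\epsilon$. The answer is governed by separators. Given any strongly convex counting number free energy, we construct another with the same modulus and nearly the same pseudomarginals. Its Lipschitz constant in the 1-norm and the $\infty$-norm is $\mathrm O(\sqrt w\log|G|/\epsilon)$ for treewidth $w$, and $\mathrm O(|G|^{1/4}/\epsilon)$ for planar graphs. For three or more labels, we prove a lower bound that applies to every map, variational or not. On square grids of any fixed dimension, the bounds agree up to constants for every $p$-norm and every sufficiently small $\epsilon$. In particular, unmodified inference has 1-norm constant $\Theta(\sqrt{|G|})$. With two labels, linear constraints on the counting numbers give size-independent stability in all $p$-norms at once.

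## 1. Introduction

London, Huang & Getoor (2015) argue that a variational free energy should have a modulus of convexity that does not decay with the size of the graph, and they show how to choose counting numbers accordingly. The pseudomarginals are then $\mathrm O(1)$-Lipschitz in the potentials, in the 2-norm.

Other norms answer other questions. The 1-norm constant bounds the total probability mass that moves when the evidence at one node changes. The $\infty$-norm constant bounds the damage to any single marginal when every potential is slightly wrong. For both, a constant modulus only yields $\mathrm O(\sqrt{|G|})$. Is this loss real? If so, can it be repaired without materially changing the predictions?

We show that the loss is real once there are three labels, even on grids of constant width. We then determine how much of it can be repaired. For a fixed small error, the 1-norm and $\infty$-norm constants are as follows.

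| Graph (three or more labels) | Counting number inference | Best possible approximation of it |
|---|---|---|
| $w\times n$ grid, $w_0\le w\le n$ | $\Theta(\lvert G\rvert^{1/2})$ | $\Omega(\sqrt w)$ and $\mathrm O(\sqrt w\log\lvert G\rvert)$ |
| $n\times n$ grid | $\Theta(\lvert G\rvert^{1/2})$ | $\Theta(\lvert G\rvert^{1/4})$ |
| $d$-dimensional cube | $\Theta(\lvert G\rvert^{1/2})$ | $\Theta(\lvert G\rvert^{(d-1)/(2d)})$ |

Here $w_0$ is a constant. The first two upper bounds in the last column hold for all graphs of treewidth $w$ and all planar graphs, respectively.

Our construction dissects the graph recursively and integrates out the pseudomarginals of each level of separators at its own temperature. Small separators can be made very hot at little cost in accuracy. The lower bound embeds a Hadamard transform in a face of the local marginal polytope. The results are theoretical, and all proofs appear in the appendices.

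### 1.1. Related Work

Wainwright (2006) connected strong convexity to the stability of variational inference, and London et al. (2015) identified the role of the modulus. Stability in the 1-norm underlies the *collective stability* of London et al. (2013), who obtain it from strong convexity in that norm. Contraction arguments for belief propagation (Mooij & Kappen, 2007) also use non-Euclidean norms, but they restrict the potentials. Our upper bounds do not.

The closest upper bounds we know are due to Gima, Kumabe & Yoshida (2025), who run the exponential mechanism along a shallow tree decomposition. For problems such as independent set, their Lipschitz constant is linear in the treewidth $w$, up to logarithmic factors. For a related problem they rule out a dependence of $w^{o(1)}$. They study integral solutions with multiplicative guarantees, so neither their results nor ours imply the other. Recent sensitivity lower bounds for constraint satisfaction (Fleming & Yoshida, 2026; Yoshida & Zhang, 2026) likewise concern integral solutions. To our knowledge, no bound below $\sqrt{|G|}$ was known for our problem on planar graphs, and no matching lower bound was known.

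Several of our tools are borrowed. Recursive separation is nested dissection (George, 1973). Eliminating variables at different temperatures appears in Liu & Ihler (2011) and Asadi & Abbe (2020). Our accuracy estimate extends the single-temperature estimate of Kalai & Vempala (2006). Průša & Werner (2015) showed that three-label local polytopes can encode arbitrary linear programs; we need an encoding that also controls area and entropy. Testing an operator against a Hadamard matrix, and linearizing a Lipschitz map by averaging, are classical in Banach space theory (Sobczyk, 1941; Lindenstrauss, 1964). Our binary analysis uses a form of the Hessian related to that of Watanabe & Fukumizu (2009). Leisenberger et al. (2024) analyze the binary Bethe Hessian to certify convexity.

## 2. Background and Notation

Let $G\triangleq(\mathcal V,\mathcal E)$ have at least one edge, and let $|G|\triangleq|\mathcal V|+|\mathcal E|$. Each node takes one of $\ell\ge2$ labels. We call nodes and edges *regions*. A point $\mu$ of the *local marginal polytope*, $\tilde{\mathcal M}\subset\mathbb R^N$, assigns a probability table $\mu_a$ to each region $a$, so that every edge table marginalizes to the tables of its endpoints. Note that $N\le\ell^2|G|$.

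Given counting numbers $(c_a)$ and potentials $\theta\in\mathbb R^N$, define

$$H^{\mathbf c}(\mu)\triangleq\sum_a c_aH(\mu_a),\qquad \tilde\mu(\theta)\triangleq\operatorname*{arg\,max}_{\mu\in\tilde{\mathcal M}}\ \theta\cdot\mu+H^{\mathbf c}(\mu),$$

where $H$ is Shannon entropy. We assume that $-H^{\mathbf c}$ is *$\kappa$-strongly convex* for some $\kappa>0$, meaning that $H^{\mathbf c}+\frac\kappa2\|\cdot\|_2^2$ is concave on $\tilde{\mathcal M}$. Proposition 3 of London et al. (2015) supplies such counting numbers with $\kappa=\Omega(1)$.

For $p\in[1,\infty]$ and $F:\mathbb R^N\to\mathbb R^N$, let

$$L_p(F)\triangleq\sup_{\theta\ne\theta'}\frac{\|F(\theta)-F(\theta')\|_p}{\|\theta-\theta'\|_p},\qquad \beta\triangleq\left|\frac1p-\frac12\right|.$$

Strong convexity gives $L_2(\tilde\mu)\le1/\kappa$. Comparing norms then gives the baseline

$$L_p(\tilde\mu)\le\kappa^{-1}(\ell^2|G|)^\beta.\tag{1}$$

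**Definition 1.** A map $F$ is *$\epsilon$-faithful* if $\|F(\theta)-\tilde\mu(\theta)\|_2\le\epsilon\sqrt{|G|}$ for every $\theta$. The *optimal stability*, $L_p^\star(\epsilon)$, is the infimum of $L_p(F)$ over all $\epsilon$-faithful maps.

Replacing $\tilde\mu$ by an $\epsilon$-faithful map changes its root-mean-squared error against the true marginals by at most $\epsilon$. The definition does not require $F$ to be a gradient, to be computable, or to take values in $\tilde{\mathcal M}$.

## 3. A Case for Tempering Separators

This section constructs stable, faithful free energies. Its proofs are in Appendix B.

### 3.1. The Cost of a Dissection

**Definition 2.** A *dissection* is an ordered partition of the regions into nonempty layers $S_1,\dots,S_K$, with $S_K=\mathcal E$. Its *$j$-blocks* are the connected components of $S_j\cup\dots\cup S_K$ under node–edge incidence. Let $b_j$ be the largest number of regions in a $j$-block. The *cost* of the dissection is

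$$\sigma\triangleq\sum_{j=1}^K\sqrt{b_j|S_j|/|G|}.$$

The cost is low when large blocks are split by small layers.

**Lemma 1.** *There is a dissection of cost $\mathrm O(\sqrt w\log|G|)$ if $G$ has treewidth $w$, of cost $\mathrm O(|G|^{1/4})$ if $G$ is planar, and of cost $\mathrm O(n^{(d-1)/2})$ if $G$ is the grid $[n]^d$ for fixed $d\ge2$.*

### 3.2. Tempering Improves Stability

Parameterize $\tilde{\mathcal M}$ by the first $\ell-1$ entries of each node table and the leading $(\ell-1)\times(\ell-1)$ entries of each edge table. This gives an affine bijection, $x\mapsto\mu(x)$, from a full-dimensional polytope. Let $\Omega$ be the interior of that polytope. Group the coordinates by layer, $x=(x_1,\dots,x_K)$, so that $x_j$ has dimension $D_j\le\ell^2|S_j|$.

Fix $\epsilon>0$ and assign layer $j$ the temperature

$$T_j\triangleq\frac{\kappa\epsilon^2}{2\ell^2\sigma}\sqrt{\frac{b_j|G|}{|S_j|}}.\tag{2}$$

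Starting from $V_K(x)\triangleq\theta\cdot\mu(x)+H^{\mathbf c}(\mu(x))$, eliminate the layers in reverse order:

$$V_{j-1}(x_{<j})\triangleq T_j\log\int\exp\big(V_j(x_{\le j})/T_j\big)\,dx_j.\tag{3}$$

The integral ranges over those $x_j$ for which $x_{\le j}$ extends to a point of $\Omega$. We call $\Phi_T(\theta)\triangleq V_0$ the *tempered log-partition function*.

**Proposition 1.** *For any graph and any dissection of cost $\sigma$, the conjugate $\Phi_T^*$ is $\kappa$-strongly convex, and $F(\theta)\triangleq\nabla\Phi_T(\theta)$ minimizes the free energy $-\theta\cdot\mu+\Phi_T^*(\mu)$ over $\tilde{\mathcal M}$. The map $F$ is $\epsilon$-faithful, and for all $p\in[1,\infty]$,*

$$L_p(F)\le\frac1\kappa\left(\frac{\ell^2\sigma}{\epsilon}\right)^{2\beta}.$$

One free energy thus serves every $p$, and it keeps the original 2-norm guarantee. No bound on the degrees is needed.

The proof writes the Hessian of $\Phi_T$ as a sum of positive semidefinite matrices, one per layer. The $j$-th matrix is block diagonal with entries at most $1/T_j$. This alone would bound its row sums by $\mathrm O(b_j/T_j)$. Strong convexity also bounds its spectral norm, and the two facts together give $\mathrm O(\sqrt{b_j/(\kappa T_j)})$. This is the source of the square root.

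### 3.3. Sequential Sampling Suffices for the $\infty$-Norm

We do not know how to evaluate the nested integrals in Eq. 3 in polynomial time. For $p=\infty$, the nesting can be avoided. Let $W_j(x_{\le j})$ be the maximum of $\theta\cdot\mu+H^{\mathbf c}(\mu)$ over points of $\tilde{\mathcal M}$ whose first $j$ layers are clamped to $x_{\le j}$.

**Proposition 2.** *For $j=1,\dots,K$, draw $x_j$ given $x_{<j}$ with density proportional to $\exp(W_j/T_j)$. Then $F'(\theta)\triangleq\mathbb E[\mu(x)]$ is $\epsilon$-faithful, and $L_\infty(F')\le\ell^2\sigma/(\kappa\epsilon)$.*

Each of these $K$ densities is log-concave. Evaluating one, up to normalization, takes a single call to clamped convex inference.

## 4. Matching Limits on Stability

### 4.1. Three Labels Force Instability

**Proposition 3.** *Fix $d\ge2$ and $\bar c>0$. There are constants $w_0,\epsilon_0,c_0>0$, depending only on $d$ and $\bar c$, with the following property. Let $G$ be the grid $[w]^{d-1}\times[n]$ with $w_0\le w\le n$. Let $\ell\ge3$, and suppose $|c_a|\le\bar c$ for every region. Then, for all $\epsilon\in[0,\epsilon_0]$ and $p\in[1,\infty]$,*

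$$L_p^\star(\epsilon)\ge c_0\min\left\{\frac{w^{d-1}}{\epsilon^2},\ |G|\right\}^\beta.$$

The proof is in Appendix C. At $\epsilon=0$, the result says that Eq. 1 is tight for *every* bounded choice of counting numbers with constant modulus. No counting number optimization within this class can help.

Combining Eq. 1, Lemma 1 and Propositions 1 and 3 gives the full trade-off on square grids.

**Corollary 1.** *Fix $d\ge2$, $\ell\ge3$, $\kappa$ and $\bar c$. On $G=[n]^d$ with $n\ge w_0$, uniformly in $\epsilon\in[0,\epsilon_0]$ and $p\in[1,\infty]$,*

$$L_p^\star(\epsilon)=\Theta\left(\min\left\{\frac{|G|^{1-1/d}}{\epsilon^2},\ |G|\right\}^{|1/p-1/2|}\right).$$

The $w\times n$ grid has treewidth $w$. Proposition 3 therefore also shows that our bound for treewidth $w$ is optimal up to its logarithmic factor.

### 4.2. Two Labels Allow Constant Stability

The assumption $\ell\ge3$ cannot be removed.

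**Proposition 4.** *Let $\ell=2$ and let $G$ be any graph. Suppose $c_e>0$ for every edge, and $\gamma_v\triangleq c_v+\frac12\sum_{e\ni v}c_e>0$ for every node. Then, for all $p\in[1,\infty]$,*

$$L_p(\tilde\mu)\le\max_v\frac{1+\deg(v)}{\gamma_v}+\max_e\frac1{4c_e}.$$

The proof is in Appendix D. Lower bounds on $c_e$ and $\gamma_v$ are linear constraints, so they can be added to the counting number quadratic program of London et al. (2015). They are compatible with variable validity, $c_v+\sum_{e\ni v}c_e=1$. For maximum degree $\Delta$, the variable-valid choice $c_e=1/\Delta$ gives $\gamma_v\ge1/2$, and hence $L_p(\tilde\mu)=\mathrm O(\Delta)$.

## 5. Conclusion

With three or more labels, the 2-norm is the only $p$-norm in which a constant modulus guarantees constant stability. In the others, separators control the best attainable stability, and tempering them is optimal on square grids.

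Three limitations remain. Our treewidth bounds differ by a logarithm. We have no efficient algorithm for the tempered free energy. Finally, the lower bound uses nearly deterministic interactions, so it concerns guarantees that are uniform over potentials; restricted model classes may behave better.

## A. Standard Facts

**Fact 1** (Riesz–Thorin). *A symmetric matrix satisfies $\|J\|_{p\to p}\le\|J\|_{2\to2}^{1-2\beta}\|J\|_{1\to1}^{2\beta}\le\|J\|_{1\to1}=\|J\|_{\infty\to\infty}$.*

**Fact 2** (Prékopa, 1973). *If $f(u,v)$ is jointly concave, possibly taking the value $-\infty$, then $u\mapsto\log\int e^{f(u,v)}dv$ is concave.*

**Fact 3** (Robertson & Seymour, 1986; Lipton & Tarjan, 1979). *Give the nodes of a graph nonnegative weights. There is a set of nodes whose removal leaves components of at most half the total weight. It can be chosen of size at most $w+1$ for treewidth $w$, and of size $\mathrm O(\sqrt n)$ for an $n$-node planar graph.*

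**Fact 4** (Vaaler, 1979). *Every section of $[-1,1]^n$ by an $m$-dimensional linear subspace has volume at least $2^m$.*

**Fact 5** (Urysohn's inequality; see Pisier, 1989). *Let $\mathcal K\subset\mathbb R^m$ be a convex body, $\mathbb B$ the unit Euclidean ball, and $\xi$ a standard Gaussian vector. Then $\mathbb E\max_{x\in\mathcal K}\xi\cdot x\ge\mathbb E\|\xi\|_2\,(\operatorname{vol}\mathcal K/\operatorname{vol}\mathbb B)^{1/m}$.*

## B. Proofs from Section 3

### B.1. Proof of Dissection Costs (Lemma 1)

Give node $v$ weight $1+\deg(v)$, so the total weight is $W\le2|G|$. In round $j$, apply Fact 3 to every remaining component of weight greater than $W2^{-j}$, and let $S_j$ consist of the removed nodes. After $\lfloor\log_2W\rfloor+1$ rounds, no nodes remain. Discard empty layers and append $\mathcal E$, which contributes at most 1 to the cost.

Before round $j$, every component weighs at most $W2^{1-j}$. A block is either a component with its incident edges or a single edge, so $b_j\le W2^{1-j}$. Fewer than $2^j$ components are split in this round. If their separators have size at most $s_j$, then $b_j|S_j|/|G|\le4s_j$. Hence $\sigma\le1+2\sum_j\sqrt{s_j}$. Taking $s_j=w+1$, or $s_j=\mathrm O(\sqrt{W2^{-j}})$, proves the first two claims.

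For $[n]^d$, let $h$ descend from $\lfloor\log_2n\rfloor$ to $0$. At step $h$, remove all remaining nodes with a coordinate divisible by $2^h$. This layer has at most $dn^d2^{-h}$ nodes, and the blocks before its removal have size $\mathrm O(2^{dh})$. The cost is $\mathrm O(\sum_h2^{(d-1)h/2})=\mathrm O(n^{(d-1)/2})$. ∎

### B.2. Proof of Tempered Stability (Proposition 1)

Eq. 2 gives

$$\nu\triangleq\sum_jT_jD_j\le\frac{\kappa\epsilon^2|G|}2,\qquad \sum_j\frac{b_j}{T_j}=\frac{2\ell^2\sigma^2}{\kappa\epsilon^2}.\tag{4}$$

Each $V_j$ is finite and bounded above on its domain, since the integration domains are nonempty, open and bounded. The conditional densities $\exp((V_j-V_{j-1})/T_j)$ of $x_j$ given $x_{<j}$ define a distribution on $\Omega$. Under this distribution, let

$$M_j\triangleq\mathbb E[\mu(x)\mid x_{\le j}],\qquad C_j\triangleq\mathbb E\big[(M_j-M_{j-1})(M_j-M_{j-1})^\top\big].$$

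**Derivatives.** Differentiating Eq. 3 in $\theta$ gives

$$\nabla V_{j-1}=\mathbb E[\nabla V_j\mid x_{<j}],\qquad \nabla^2V_{j-1}=\mathbb E[\nabla^2V_j\mid x_{<j}]+\frac{\operatorname{Cov}(\nabla V_j\mid x_{<j})}{T_j}.$$

By backward induction, these derivatives are uniformly bounded, which justifies differentiating under the integrals. Since $\nabla V_K=\mu(x)$ and $\nabla^2V_K=0$, we obtain $\nabla V_j=M_j$. Therefore,

$$F=\mathbb E[\mu(x)]\in\tilde{\mathcal M},\qquad J\triangleq\nabla^2\Phi_T=\sum_jC_j/T_j\succeq0.\tag{5}$$

Martingale increments are orthogonal, and each entry of $\mu$ lies in $[0,1]$. So, for every coordinate $i$,

$$\sum_jC_j(i,i)=\operatorname{Var}(\mu_i)\le1/4.\tag{6}$$

**Strong convexity.** The function

$$V_K-\frac{\|\theta\|_2^2}{2\kappa}=-\frac{\|\theta-\kappa\mu\|_2^2}{2\kappa}+H^{\mathbf c}(\mu)+\frac\kappa2\|\mu\|_2^2\tag{7}$$

is jointly concave in $(\theta,x)$. By Fact 2, each elimination step preserves this property. Hence $\Phi_T-\|\theta\|_2^2/(2\kappa)$ is concave, and $J\preceq I/\kappa$. It follows that $\Phi_T^*$ is $\kappa$-strongly convex (Hiriart-Urruty & Lemaréchal, 2001, Theorem E.4.2.2). By Fenchel duality, $F(\theta)$ minimizes $-\theta\cdot\mu+\Phi_T^*(\mu)$.

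**Faithfulness.** Let $x^\star$ be the coordinates of $\tilde\mu(\theta)$, and let $g\triangleq V_K-V_K(x^\star)$. For $\lambda\in(0,1]$, write $V_j^\lambda$ for the result of the recursion started from $\lambda g$.

The map $h(x)\triangleq x^\star+\lambda(x-x^\star)$ acts coordinatewise and sends $\Omega$ into itself. Concavity gives $\lambda g(x)\le g(h(x))$. Substituting $h(x)_j$ for $x_j$ in Eq. 3 multiplies the integral by $\lambda^{-D_j}$, and maps its domain into the domain associated with $h(x)_{<j}$. Backward induction thus yields

$$V_j^\lambda(x_{\le j})\le V_j^1(h(x)_{\le j})+\log(1/\lambda)\sum_{k>j}T_kD_k.$$

In particular, $V_0^\lambda-V_0^1\le\nu\log(1/\lambda)$. As in the derivation of Eq. 5, the derivative of $V_0^\lambda$ at $\lambda=1$ is $\mathbb E[g]$. Dividing by $1-\lambda$ and letting $\lambda\uparrow1$ gives $\mathbb E[-g]\le\nu$.

Strong convexity implies $-g(x)\ge\frac\kappa2\|\mu(x)-\tilde\mu(\theta)\|_2^2$. By Jensen's inequality and Eq. 4,

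$$\|F(\theta)-\tilde\mu(\theta)\|_2^2\le2\nu/\kappa\le\epsilon^2|G|.$$

**Block structure.** Fix $x_{<j}$. Every remaining table depends only on the fixed coordinates and those of its own $j$-block. The remaining domain is therefore a product over $j$-blocks, and $V_K$ is a constant plus a sum over $j$-blocks. Eq. 3 preserves this form for $V_K,\dots,V_j$, because each layer has a single temperature.

Consequently, distinct $j$-blocks are independent given $x_{<j}$. So $C_j$ is block diagonal, with at most $\ell^2b_j$ nonzero entries per column. Columns belonging to earlier layers vanish.

**Stability.** Since $0\preceq C_j\preceq T_jJ\preceq(T_j/\kappa)I$, we have $\|C_j\mathbf e_i\|_2^2\le(T_j/\kappa)\,C_j(i,i)$. Apply Cauchy–Schwarz within each block and then across layers. With Eqs. 4 and 6, this gives

$$\|J\mathbf e_i\|_1\le\ell\sum_j\sqrt{\frac{b_j}{\kappa T_j}}\sqrt{C_j(i,i)}\le\frac\ell2\sqrt{\sum_j\frac{b_j}{\kappa T_j}}\le\frac{\ell^2\sigma}{\kappa\epsilon}.\tag{8}$$

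Fact 1 now bounds $\|J\|_{p\to p}$ at every $\theta$. Integrating along line segments completes the proof. ∎

### B.3. Proof of Sequential Stability (Proposition 2)

Given $x_{<j}$, the function $W_j-W_{j-1}$ is concave in $x_j$, with maximum zero on the closure of its domain. The faithfulness argument above, applied to a single layer, gives $\mathbb E[W_{j-1}-W_j]\le T_jD_j$. Summing gives $\mathbb E[-g]\le\nu$, so $F'$ is $\epsilon$-faithful.

Let $\mu^j$ be the unique maximizer defining $W_j$. By Danskin's theorem, $\nabla_\theta W_j=\mu^j$. Put $Z_j\triangleq\mu^j-\mathbb E[\mu^j\mid x_{<j}]$, and define $M_j$ and $C_j$ as before, under the new distribution. The log-density of $x$ has $\theta$-gradient $\sum_jZ_j/T_j$. The Jacobian of $F'$ is therefore

$$J'=\sum_jT_j^{-1}\,\mathbb E\big[(M_j-M_{j-1})Z_j^\top\big].$$

Clamped maximization also separates over blocks, so the $j$-th summand is block diagonal.

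Fix $x_{<j}$ and let $\Psi(\theta)\triangleq T_j\log\int e^{W_j/T_j}dx_j$. Partial maximization preserves the joint concavity in Eq. 7. So, by Fact 2, $\Psi-\|\theta\|_2^2/(2\kappa)$ is concave. Since $W_j$ is convex in $\theta$, every vector $u$ satisfies

$$T_j\log\mathbb E\big[e^{u\cdot Z_j/T_j}\mid x_{<j}\big]\le\Psi(\theta+u)-\Psi(\theta)-u\cdot\nabla\Psi(\theta)\le\frac{\|u\|_2^2}{2\kappa}.$$

Expanding at $u=0$ gives $\mathbb E[(u\cdot Z_j)^2]\le T_j\|u\|_2^2/\kappa$.

Now let $\|u\|_\infty\le1$. In the $j$-th summand of $(J'u)_i$, we may restrict $u$ to the block containing $i$. By Cauchy–Schwarz, that summand has magnitude at most $\ell\sqrt{b_jC_j(i,i)/(\kappa T_j)}$. Summing as in Eq. 8 proves the claim. ∎

## C. Proof of the Lower Bound (Proposition 3)

All constants in this appendix depend only on $d$ and $\bar c$.

### C.1. Planar Linear Gates

A *network* is a graph of maximum degree three whose edges, called *wires*, carry real values. It has two kinds of vertices. At a *copy* vertex, all incident values must be equal. At a *sum* vertex, the three incident values must add to zero. The following operations have planar networks.

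- **Zero.** Send three copies of a value into one sum vertex. This forces the value to be zero.
- **Negation and addition.** A sum vertex with one zero wire negates. A sum vertex followed by a negation adds.
- **Doubling and halving.** Add two copies of a value. The mirror image of this network halves.
- **Swap.** From $(x,y)$, form $(x,u,u,y)$ with $u=-x-y$. Sum vertices on the first and last pairs output $(y,x)$. This is the usual planar crossover (cf. McColl, 1981).
- **Butterfly.** Form $(x,x,y,y)$ and swap the middle pair. Then add, subtract and halve to obtain $(\frac{x+y}2,\frac{x-y}2)$.

We use five gates: identity, doubling, halving, swap and butterfly. In each, arbitrary inputs extend uniquely to a solution, whose values are fixed linear functions of the inputs. Each is a fixed plane graph of maximum degree three, with inputs on the left and outputs on the right. After subdividing wires by copy vertices, each therefore embeds in a grid tile of constant length $t$ and of width $t$ per input.

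### C.2. A Hadamard Circuit

Let $q\le r$ be powers of four, and let $m\triangleq q^{d-1}$. Let $\eta\in[r^{-1/2},1]$ be a power of two, so that $r_0\triangleq\eta^2r$ is a positive integer. Let $U$ be the normalized $m\times m$ Sylvester–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm m^{-1/2}$.

Run $m$ tracks, indexed by $\{0,\dots,q-1\}^{d-1}$ and spaced $t$ apart, along the long axis of the grid. Pass an input $x\in\mathbb R^m$ through four stages:

1. $r_0$ rounds of identity gates, which carry $x$;
2. $\log_2(1/\eta)$ rounds of halving, which produce $\eta x$;
3. $\mathrm O(q)$ rounds that produce $\eta Ux$;
4. $r$ rounds of identity gates, which carry $\eta Ux$.

Stage 3 is the fast Hadamard transform. For each transverse axis and each bit position $k$ with $2^k<q$, apply butterflies to the pairs of tracks whose indices differ in that bit. Bringing the pairs together, and returning them, permutes consecutive groups of $2^{k+1}$ tracks. Odd–even transposition sorting does this in $\mathrm O(2^k)$ rounds of adjacent swaps, for a total of $\mathrm O(q)$ rounds. The result is $\eta Ux/\sqrt m$, and $\log_2\sqrt m$ rounds of doubling finish the stage. Between rounds of this stage, all values have magnitude at most $\eta\max\{\|x\|_\infty,\|Ux\|_\infty\}$.

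Each round uses only one transverse axis, so its tiles lie disjointly in parallel planes. The circuit has width $tq$ and length $\mathrm O(r)$. For a suitable constant $w_0$, it thus fits in $G$ when $q$ and $r$ are the largest powers of four not exceeding $w/w_0$ and $n/w_0$. With these choices,

$$m=\Theta(w^{d-1}),\qquad mr=\Theta(|G|).\tag{9}$$

Let $\mathcal K\triangleq\{x:\|x\|_\infty\le1,\ \|Ux\|_\infty\le1\}$, and note that $U\mathcal K=\mathcal K$. There is a constant $\rho>0$ such that inputs in $\rho\mathcal K$ give all wires values in $[-1/3,1/3]$. The sum of the squared wire values is then

$$\mathrm O(mr_0+m+\eta^2mr)=\mathrm O(mr_0),\tag{10}$$

where stage 2 contributes a geometric series.

**Lemma 2.** *For a standard Gaussian $\xi\in\mathbb R^m$, $\ \mathbb E\max_{x\in\mathcal K}\xi\cdot x\ge m/4$.*

**Proof** The map $x\mapsto(x,Ux)$ scales volume by $2^{m/2}$ and sends $\mathcal K$ onto a central section of $[-1,1]^{2m}$. Fact 4 gives $\operatorname{vol}\mathcal K\ge2^{m/2}$. Also, $\mathbb E\|\xi\|_2\ge\sqrt{2m/\pi}$ and $(\operatorname{vol}\mathbb B)^{1/m}\le\sqrt{2\pi e/m}$. Fact 5 then gives the lower bound $m\sqrt2/(\pi\sqrt e)>m/4$. ∎

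### C.3. The Circuit as a Face of the Local Polytope

Assign a label to each end of each wire. Use label 1 at copy vertices, and use labels 1, 2 and 3 for the three wires at a sum vertex. A solution of the network with values in $[-1/3,1/3]$ defines a point of $\tilde{\mathcal M}$ as follows.

Set $\mu_v(i)=1/3+z_v(i)$ for $i\le3$, and give any other labels zero mass. At a sum vertex, $z_v$ lists the three wire values. At a copy vertex with value $y$, let $z_v=(y,-y/2,-y/2)$. Off the network, let $z_v=0$.

A grid edge that is not a wire receives the product of its node tables. A wire $e=\{u,v\}$ with end labels $i$ and $i'$ receives

$$\mu_e(i,i')=\mu_u(i),\qquad \mu_e(k,k')=\frac{\mu_u(k)\mu_v(k')}{1-\mu_u(i)}\quad(k\ne i,\ k'\ne i'),$$

with all other entries zero. This table has the correct marginals because $\mu_u(i)=\mu_v(i')$. Every table is an $\mathrm O(1)$-Lipschitz function of the adjacent $z_v$.

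Let $\mu^\circ$ be the point given by the zero solution. Its nonzero entries are at least $1/9$. Let $Z$ be its set of zero coordinates, and let $\mathcal F$ be the face of $\tilde{\mathcal M}$ on which they vanish. All the points just constructed lie in $\mathcal F$. Conversely, every $\mu\in\mathcal F$ is supported on three labels and has $\mu_u(i)=\mu_v(i')$ on each wire. The values $\mu_u(i)-1/3$ therefore solve the network.

Set $\theta_a^\circ\triangleq c_a\log\mu_a^\circ$ outside $Z$, and set $\theta^\circ$ to zero on $Z$. For $\mu\in\mathcal F$, define

$$D(\mu)\triangleq-\theta^\circ\cdot\mu-H^{\mathbf c}(\mu)=\sum_ac_a\,\mathrm{KL}(\mu_a\,\|\,\mu_a^\circ).$$

This function is convex on $\mathcal F$, and its value and directional derivatives vanish at $\mu^\circ$. Bounding each KL divergence by the $\chi^2$-divergence, we conclude that

$$0\le D(\mu)\le9\bar c\,\|\mu-\mu^\circ\|_2^2.\tag{11}$$

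For track $i$, choose the label-1 coordinate of one copy vertex in each round of stage 1, and call this set $A_i$. Define $B_i$ likewise for stage 4. Let $P$ and $Q$ be the $N\times m$ matrices with columns $r_0^{-1/2}\mathbf 1_{A_i}$ and $r^{-1/2}\mathbf 1_{B_i}$. Both have orthonormal columns. If $\mu\in\mathcal F$ encodes the input $x$, and $\delta\triangleq\mu-\mu^\circ$, then

$$P^\top\delta=\sqrt{r_0}\,x,\qquad Q^\top\delta=\sqrt{r_0}\,Ux.$$

Let $(P_{\rm in},P_{\rm out})\triangleq(P,Q)$ if $p\le2$, and $(Q,P)$ otherwise. In either case, three properties hold.

**(a)** Every $\mu\in\mathcal F$ satisfies $P_{\rm out}^\top\delta=UP_{\rm in}^\top\delta$. For $p>2$, this uses $U^2=I$.

**(b)** For every $x\in\mathcal K$, some $\mu\in\mathcal F$ has $P_{\rm in}^\top\delta=\rho\sqrt{r_0}\,x$ and $D(\mu)\le C_1mr_0$, where $C_1$ is a constant. This follows from Eqs. 10 and 11 and from $U\mathcal K=\mathcal K$.

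**(c)** $\|P_{\rm in}\|_{p\to p}\|P_{\rm out}^\top\|_{p\to p}=(r_0/r)^\beta=\eta^{2\beta}$. Indeed, $\|P\|_{p\to p}=r_0^{1/p-1/2}$ and $\|P^\top\|_{p\to p}=r_0^{1/2-1/p}$, and the same holds for $Q$ with $r$ in place of $r_0$.

### C.4. Faithful Maps Must Follow the Circuit

Let $\xi\in\mathbb R^m$ be a standard Gaussian vector, let $s\triangleq8C_1/\rho$, and consider the potentials

$$\theta_B(\xi)\triangleq\theta^\circ+s\sqrt{r_0}\,P_{\rm in}\xi-B\mathbf 1_Z.$$

As $B\to\infty$, every limit point of $\tilde\mu(\theta_B(\xi))$ lies in $\mathcal F$ and maximizes $s\sqrt{r_0}\,\xi\cdot P_{\rm in}^\top\delta-D(\mu)$ there. This maximizer is unique, so the limit exists. Write it as $\mu^\circ+\delta(\xi)$. Comparing it with the points in (b), and using $D\ge0$, gives

$$s\sqrt{r_0}\,\xi\cdot P_{\rm in}^\top\delta(\xi)\ge s\rho r_0\max_{x\in\mathcal K}\xi\cdot x-C_1mr_0.$$

By Lemma 2 and (a),

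$$\mathbb E\big[U\xi\cdot P_{\rm out}^\top\delta(\xi)\big]\ge\rho m\sqrt{r_0}/8.$$

Since $\mathbb E\xi=0$ and pseudomarginals are bounded, dominated convergence gives a finite $B$ for which

$$\mathbb E\big[U\xi\cdot P_{\rm out}^\top\tilde\mu(\theta_B(\xi))\big]\ge\rho m\sqrt{r_0}/10.$$

Let $F$ be $\epsilon$-faithful with $L_p(F)<\infty$, and put $f(\xi)\triangleq P_{\rm out}^\top F(\theta_B(\xi))$. By Eq. 9, replacing $\tilde\mu$ with $F$ changes the last expectation by at most

$$\sqrt m\,\epsilon\sqrt{|G|}\le C_2(\epsilon/\eta)\,m\sqrt{r_0},$$

for a constant $C_2$. None of the constants depends on $\eta$. Set $\epsilon_0\triangleq\rho/(20C_2)$, and choose $\eta$ to be the smallest power of two that is at least $\max\{\epsilon/\epsilon_0,\ r^{-1/2}\}$. Then $\eta\le1$, and

$$\mathbb E[U\xi\cdot f(\xi)]\ge\rho m\sqrt{r_0}/20.\tag{12}$$

By (c), $f$ is Lipschitz in the $p$-norm with constant $\Lambda\triangleq s\sqrt{r_0}\,\eta^{2\beta}L_p(F)$. Its Jacobian exists almost everywhere, and the expected Jacobian, $A$, satisfies $\|A\|_{p\to p}\le\Lambda$. By Hölder's inequality, each column of $A$ has 1-norm at most $m^{1-1/p}\Lambda$, and each row has 1-norm at most $m^{1/p}\Lambda$. The smaller of these exponents is $1/2-\beta$. Gaussian integration by parts now gives

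$$\mathbb E[U\xi\cdot f(\xi)]=\sum_{i,k}U_{ik}A_{ik}\le m^{-1/2}\sum_{i,k}|A_{ik}|\le m^{1-\beta}\Lambda.$$

Combining this with Eq. 12,

$$L_p(F)\ge\frac\rho{20s}\left(\frac m{\eta^2}\right)^\beta\ge\frac\rho{40s}\min\left\{\frac{m\epsilon_0^2}{\epsilon^2},\ mr\right\}^\beta.$$

Eq. 9 completes the proof. ∎

## D. Proof of Binary Stability (Proposition 4)

**The maximizer is interior.** At a boundary point of $\tilde{\mathcal M}$, let $\zeta_a$ be the fraction of zero entries in table $a$. Moving a fraction $t$ toward the uniform point changes the objective by $t\log(1/t)\sum_ac_a\zeta_a+\mathrm O(t)$. Since $\zeta_e\ge\max\{\zeta_u,\zeta_v\}$ for $e=\{u,v\}$, and some $\zeta_a$ is positive,

$$\sum_ac_a\zeta_a=\sum_v\gamma_v\zeta_v+\sum_{e=\{u,v\}}c_e\Big(\zeta_e-\frac{\zeta_u+\zeta_v}2\Big)>0.$$

Hence no boundary point is optimal.

**Tangent coordinates.** Fix an interior point $\mu$. Let $\phi_v$ be the indicator of label 1 at $v$, standardized to have mean zero and variance one. For $e=\{u,v\}$, let $r_e\in(-1,1)$ be the correlation of $\phi_u$ and $\phi_v$ under $\mu_e$. Let $\psi_e$ be a unit vector in $L^2(\mu_e)$ orthogonal to $1$, $\phi_u$ and $\phi_v$. Using entrywise products, define the tables

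$$k_v\triangleq\mu_v\phi_v,\qquad k_{u,e}\triangleq\mu_e\frac{\phi_u-r_e\phi_v}{1-r_e^2},\qquad q_e\triangleq\mu_e\psi_e.$$

The entries of $k_v$ are $\pm\sqrt{\mu_v(1)\mu_v(2)}$. The table $k_{u,e}$ has $u$-marginal $k_u$ and $v$-marginal zero. For each label of $v$, its two entries are therefore opposite. The entry with label 1 at $u$ is the positive one, because $\phi_u$ is larger there. It follows that $k_v$ and $k_{u,e}$ have 1-norm at most 1 and $\infty$-norm at most $1/2$.

Both marginals of $q_e$ vanish, so its four entries have equal magnitude. Since $\|q_e\|_1=\mathbb E|\psi_e|\le1$, we have $\|q_e\|_\infty\le1/4$.

Every tangent vector of $\tilde{\mathcal M}$ can be written uniquely as

$$\delta_v=y_vk_v,\qquad \delta_e=y_uk_{u,e}+y_vk_{v,e}+\omega_eq_e.$$

In these coordinates, the Hessian of $-H^{\mathbf c}$ is the quadratic form

$$\sum_ac_a\sum_i\frac{\delta_a(i)^2}{\mu_a(i)}=\underbrace{\sum_vc_vy_v^2+\sum_{e=\{u,v\}}c_e\frac{y_u^2+y_v^2-2r_ey_uy_v}{1-r_e^2}}_{y^\top Ay}+\sum_ec_e\omega_e^2.$$

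The symmetric matrix $A$ is strictly diagonally dominant:

$$A_{vv}-\sum_{u\ne v}|A_{uv}|=c_v+\sum_{e\ni v}\frac{c_e}{1+|r_e|}\ge\gamma_v.$$

The Hessian is thus positive definite, and $\tilde\mu$ is smooth by the implicit function theorem.

**Response to a perturbation.** Let $\|h\|_\infty\le1$. The derivative, $\delta$, of $\tilde\mu$ in direction $h$ solves

$$(Ay)_v=h_v\cdot k_v+\sum_{e\ni v}h_e\cdot k_{v,e},\qquad c_e\omega_e=h_e\cdot q_e.$$

At a node maximizing $|y_v|$, diagonal dominance gives $\gamma_v|y_v|\le1+\deg(v)$. Also, $|\omega_e|\le1/c_e$. Therefore,

$$\|\delta\|_\infty\le\|y\|_\infty+\max_e\frac1{4c_e}\le\max_v\frac{1+\deg(v)}{\gamma_v}+\max_e\frac1{4c_e}.$$

This proves the claim for $p=\infty$. The Jacobian of $\tilde\mu$ is the Hessian of the approximate log-partition function, so it is symmetric, and Fact 1 extends the bound to every $p$. ∎
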